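\documentclass[12pt]{amsart}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{maintheorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\mc}[1]{\mathcal{#1}}

\begin{document}

\title[Quantum invariant matrices: a short proof]{A short proof of the Curran--Speicher theorem on quantum invariant matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a finite self-adjoint family of infinite matrices whose entries generate a von Neumann algebra with a faithful normal state. Curran and Speicher proved that invariance of the family under conjugation by the free orthogonal groups is equivalent to uniform $R$-cyclicity for some state-preserving conditional expectation, and to an amalgamated freeness condition. We give a short proof which uses only the defining relations of these quantum groups, and no Weingarten calculus. The same argument proves their theorem for the free hyperoctahedral groups.
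\end{abstract}

\maketitle

\section{Introduction}

The theorems of de Finetti and Freedman describe the infinite random sequences whose law is invariant under permutations and under rotations. The Aldous--Hoover theorem and its relatives do the same for arrays, see \cite{kal}. In free probability the symmetries come from quantum groups. K\"ostler and Speicher \cite{ks} treated sequences invariant under the quantum permutation groups $S_n^+$, and Curran \cite{cur} those invariant under the free orthogonal groups $O_n^+$. A common framework for these results is given in \cite{bcs}.

Curran and Speicher \cite{cs} found that for matrices the answer is an operator-valued form of the $R$-cyclicity of Nica, Shlyakhtenko and Speicher \cite{nss}. The purpose of this paper is to give a short proof of their main theorem, \cite[Theorem 1]{cs}. The terminology is recalled in Sections \ref{sec:prelim}--\ref{sec:qinv}.

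\begin{maintheorem}[Curran--Speicher]\label{thm:O}
Let $M$ be a von Neumann algebra with a faithful normal state $\varphi$, not necessarily tracial. Let $X_r=(x^{(r)}_{ij})_{i,j\in\N}$, $1\le r\le s$, be a family of matrices which is closed under adjoints and whose entries generate $M$. The following are equivalent:
\begin{enumerate}
\item The family is $O_n^+$-invariant for every $n$.
\item The family is uniformly $R$-cyclic with respect to some $\varphi$-preserving conditional expectation $E$ of $M$ onto a unital W$^*$-subalgebra $\mc B$.
\item For some such $E:M\to\mc B$ and every $n$, the set of corners $(x^{(r)}_{ij})_{i,j\le n}$, $1\le r\le s$, is free from $M_n(\mc B)$ with amalgamation over $\mc B$.
\end{enumerate}
\end{maintheorem}

One further computation gives the companion result for the free hyperoctahedral groups $H_n^+$, which is \cite[Theorem 3]{cs}.

\begin{maintheorem}[Curran--Speicher]\label{thm:H}
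Under the hypotheses of Theorem \ref{thm:O}, the following are equivalent:
\begin{enumerate}
\item The family is $H_n^+$-invariant for every $n$.
\item With respect to some $\varphi$-preserving conditional expectation of $M$ onto a unital W$^*$-subalgebra, the family is $R$-cyclic and has a determining series invariant under quantum permutations.
\end{enumerate}
\end{maintheorem}

In \cite{cs}, the action of each quantum group is extended to $M$ and integrated against the Haar state. The cumulants are then found from the Weingarten formula and its asymptotics, a reversed martingale theorem and M\"obius inversion. The equivalence of (2) and (3) in Theorem \ref{thm:O} goes through a theory of freeness over the diagonal matrices. This uses fattened partitions, Kreweras complements and two results of \cite{nss2}. A second route, by the methods of \cite{cs2}, is mentioned in \cite[Section 7]{cs}; those methods also rest on Weingarten calculus.

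Our proof uses none of these tools. We take for $\mc B$ the fixed point algebra of the shift $x^{(r)}_{ij}\mapsto x^{(r)}_{i+1,j+1}$. By ordinary permutation invariance, a $\mc B$-valued cumulant of $k$ entries has an expansion indexed by all partitions of its $2k$ indices. The main observation is that each coefficient in this expansion can be isolated by evaluating the cumulant on explicit vectors of roots of unity. These vectors are eigenvectors of a few explicit symmetries, and those attached to different blocks have disjoint supports. In the orthogonal case, these two properties eliminate every partition but one. The equivalence of (2) and (3) is obtained by reading a single identity first as a statement about entries and then as a statement about matrices. Apart from standard facts on von Neumann algebras and free products of groups, we quote only the mean ergodic theorem and the basic properties of free cumulants stated in Section \ref{sec:prelim}.

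Several ingredients are borrowed. Lemma \ref{lem:shift} and the factorization \eqref{eq:factor} adapt to matrices the arguments for sequences in \cite{kos} and \cite[Section 4]{ks}. Invariance has been characterized through scalar cumulants in \cite{bcfmw} and \cite{jw}, and Lemma \ref{lem:transfer} is a statement of the same kind. The magic matrices we use are the standard ones attached to free products of cyclic groups \cite{bic}; the case of $2\times2$ blocks appears in \cite{ks}. That only noncrossing partitions contribute to invariant tensors is well known \cite{bbc,bs}, but we prove the case we need directly. Finally, \eqref{eq:key} is a moment version of the factorization condition in \cite[Theorem 3.5]{nss2}.

Section \ref{sec:prelim} fixes notation. In Section \ref{sec:rcyclic} we prove the equivalence of (2) and (3) in Theorem \ref{thm:O}. Section \ref{sec:qinv} contains the analysis of the cumulants of an invariant family. The proofs of Theorems \ref{thm:O} and \ref{thm:H} are completed in Sections \ref{sec:O} and \ref{sec:H}, and Section \ref{sec:conclusion} contains two remarks.

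\section{Notations and Preliminaries}\label{sec:prelim}

We write $\N=\{1,2,\dotsc\}$ and $[n]=\{1,\dotsc,n\}$. Tensor products are algebraic.

\subsection{Free probability}
An \emph{operator-valued probability space} $(\mc A,E:\mc A\to\mc B)$ is a unital inclusion of complex algebras $\mc B\subset\mc A$ together with a unital $\mc B$-bimodule map $E$. Its \emph{free cumulants} $\kappa_E[a_1,\dotsc,a_k]\in\mc B$ are defined by the moment-cumulant formula of \cite{sp}. They are multilinear, left $\mc B$-linear in $a_1$ and right $\mc B$-linear in $a_k$.

We use the moment-cumulant formula in recursive form. A subset $V=\{v_1<\dotsb<v_p\}$ of $[k]$ cuts a word into chosen letters and \emph{gaps} $g_0,\dotsc,g_p$:
\[
a_1\dotsb a_k=g_0\,a_{v_1}\,g_1\dotsb a_{v_p}\,g_p ,
\]
where an empty gap is $1$. Grouping noncrossing partitions by the block of $1$, or by the block of $k$, gives
\begin{align}
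E[a_1\dotsb a_k]&=\sum_{V\ni 1}\kappa_E\bigl[a_{v_1}E[g_1],\dotsc,a_{v_p}E[g_p]\bigr],\label{eq:first}\\
E[a_1\dotsb a_k]&=\sum_{V\ni k}E[g_0]\,\kappa_E\bigl[a_{v_1}E[g_1],\dotsc,a_{v_{p-1}}E[g_{p-1}],a_k\bigr].\label{eq:last}
\end{align}

\begin{remark}\label{rem:unique}
The term $V=[k]$ in \eqref{eq:first} is $\kappa_E[a_1,\dotsc,a_k]$, and all other terms involve shorter words. Consider a class of words which contains, with each of its members, the words on the right of \eqref{eq:first}. By induction on length, a function on this class satisfies \eqref{eq:first} in place of $\kappa_E$ if and only if it equals $\kappa_E$. Here letters may be regarded as formal symbols, so that it does not matter if two of them represent the same element of $\mc A$.
\end{remark}

Two subsets of $\mc A$ are \emph{free with amalgamation over $\mc B$} if $E$ vanishes on all alternating products of $E$-centered elements from the two algebras they generate with $\mc B$.

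\begin{theorem}[{\cite{sp}, see also \cite[Section 2.5]{nss2}}]\label{thm:mixed}
Let $S_1,S_2\subset\mc A$ be stable under right multiplication by $\mc B$. They are free with amalgamation over $\mc B$ if and only if their mixed cumulants vanish, that is, $\kappa_E[a_1,\dotsc,a_k]=0$ whenever $a_t\in S_{\epsilon(t)}$ with $\epsilon:[k]\to\{1,2\}$ nonconstant. \qed
\end{theorem}

\subsection{Partitions}
Let $\mc P(m)$ be the set of partitions of $[m]$, with $\pi\le\sigma$ if $\pi$ refines $\sigma$. For $\mathbf i\in\N^m$, let $\ker\mathbf i$ be the partition into level sets of $t\mapsto i_t$. Put $\delta_\pi(\mathbf i)=1$ if $\pi\le\ker\mathbf i$, and $\delta_\pi(\mathbf i)=0$ otherwise.

A partition is \emph{noncrossing} if it can be emptied by repeatedly deleting a block which is an interval of the remaining points. If $V$ is a block of a noncrossing partition, then the interval $[\min V,\max V]$ is a union of blocks. So is the set of points strictly between two consecutive elements of $V$. We will often refer to the pairing
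\[
\gamma_k=\bigl\{\{1,2k\},\{2,3\},\{4,5\},\dotsc,\{2k-2,2k-1\}\bigr\}\in\mc P(2k).
\]

\subsection{Free quantum groups}
Let $u$ be an $n\times n$ matrix of self-adjoint elements of a unital C$^*$-algebra. It is called
\begin{itemize}
\item \emph{orthogonal} if $u^tu=uu^t=1$;
\item \emph{cubic} if it is orthogonal and $u_{ij}u_{il}=u_{ji}u_{li}=0$ for $j\ne l$;
\item \emph{magic} if its entries are projections and each row and column sums to $1$.
\end{itemize}
Magic matrices are cubic, and each class is stable under direct sum with an identity matrix. The quantum groups $O_n^+$, $H_n^+$ and $S_n^+$ are given by the universal orthogonal, cubic and magic matrices \cite{wang1,bbc,wang2}. Thus a polynomial identity holds for the fundamental matrix of one of these quantum groups exactly when it holds for all $n\times n$ matrices of the corresponding class.

A map $T$ from $[n]^m$ or $\N^m$ to a vector space is \emph{$u$-invariant} if
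\begin{equation}\label{eq:inv}
\sum_{\mathbf i\in[n]^m}T(\mathbf i)\otimes u_{i_1j_1}\dotsb u_{i_mj_m}=T(\mathbf j)\otimes1\qquad(\mathbf j\in[n]^m).
\end{equation}

\section{Operator-valued $R$-cyclic families}\label{sec:rcyclic}

Let $X_r=(x^{(r)}_{ij})$, $1\le r\le s$, be square matrices of the same size, finite or infinite, over an operator-valued probability space $(\mc A,E:\mc A\to\mc B)$. Fix $r_1,\dotsc,r_k\in[s]$ and $b_1,\dotsc,b_k\in\mc B$. We call the maps
\[
\mathbf i\mapsto E\bigl[x^{(r_1)}_{i_1i_2}b_1\dotsb x^{(r_k)}_{i_{2k-1}i_{2k}}b_k\bigr],\qquad
\mathbf i\mapsto\kappa_E\bigl[x^{(r_1)}_{i_1i_2}b_1,\dotsc,x^{(r_k)}_{i_{2k-1}i_{2k}}b_k\bigr]
\]
a \emph{moment tensor} and a \emph{cumulant tensor} of length $k$. In this language the definitions of \cite{cs} read as follows.

\begin{definition}
The family is \emph{$R$-cyclic} with respect to $E$ if, for every $k$, each cumulant tensor $T$ of length $k$ vanishes wherever $\delta_{\gamma_k}$ does. It is \emph{uniformly $R$-cyclic} if each such $T$ equals $T(1,\dotsc,1)\,\delta_{\gamma_k}$.
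\end{definition}

We identify $b\in\mc B$ with $bI_n\in M_n(\mc A)$. Freeness over $\mc B$ in $M_n(\mc A)$ refers to the expectation $\Phi[Y]=n^{-1}\sum_iE[Y_{ii}]$. For the scalar case of the next theorem, see \cite[Lecture 14]{ns}.

\begin{theorem}\label{thm:free}
A family $X_1,\dotsc,X_s\in M_n(\mc A)$ is uniformly $R$-cyclic with respect to $E$ exactly when it is free from $M_n(\mc B)$ with amalgamation over $\mc B$.
\end{theorem}

\begin{proof}
We show that both conditions are equivalent to the existence of multilinear maps $L_{r_1,\dotsc,r_p}:\mc B^p\to\mc B$ such that, for all $k$, all $r_t\in[s]$ and all $C_t\in M_n(\mc B)$,
\begin{equation}\label{eq:key}
\Phi[X_{r_1}C_1\dotsb X_{r_k}C_k]=\sum_{1=v_1<\dotsb<v_p\le k}L_{r_{v_1},\dotsc,r_{v_p}}\bigl(\Phi[G_1],\dotsc,\Phi[G_p]\bigr).
\end{equation}
Here $G_1,\dotsc,G_p$ are the gaps left by the chosen $X$'s, so that the word on the left is $X_{r_{v_1}}G_1\dotsb X_{r_{v_p}}G_p$.

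\emph{Entries.} Let $e_{ij}$ be the matrix units. By multilinearity it suffices to consider \eqref{eq:key} for $C_t=b_te_{j_ti_{t+1}}$, where $i_{k+1}=i_1$. Put $a_t=x^{(r_t)}_{i_tj_t}b_t$ and $v_{p+1}=k+1$, and let $g_l$ be the gaps of $a_1\dotsb a_k$. The left side of \eqref{eq:key} is $n^{-1}E[a_1\dotsb a_k]$, while
\[
\Phi[G_l]=n^{-1}\,\delta_{j_{v_l},\,i_{v_{l+1}}}\,b_{v_l}E[g_l].
\]
After multiplication by $n$, \eqref{eq:key} therefore has the form \eqref{eq:first}. By Remark \ref{rem:unique}, it holds if and only if we always have
\[
\kappa_E\bigl[x^{(r_1)}_{i_1j_1}b_1,\dotsc,x^{(r_p)}_{i_pj_p}b_p\bigr]
=n^{1-p}\,\delta_{j_1i_2}\dotsb\delta_{j_{p-1}i_p}\delta_{j_pi_1}\,L_{r_1,\dotsc,r_p}(b_1,\dotsc,b_p).
\]
So the maps $L$ exist exactly when the family is uniformly $R$-cyclic.

\emph{Matrices.} Let $S_1=\{X_rb:r\in[s],\,b\in\mc B\}$ and $S_2=M_n(\mc B)$. Consider the words in $S_1\sqcup S_2$ whose first letter is in $S_1$. Their products are exactly the expressions $X_{r_1}C_1\dotsb X_{r_k}C_k$. Define $\rho$ on these words by
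\[
\rho[X_{r_1}b_1,\dotsc,X_{r_p}b_p]=L_{r_1,\dotsc,r_p}(b_1,\dotsc,b_p),
\]
and by $\rho=0$ if a letter of $S_2$ occurs. Then \eqref{eq:key} is \eqref{eq:first} for $\Phi$, with $\rho$ in place of $\kappa_\Phi$. By Remark \ref{rem:unique}, the maps $L$ exist exactly when all mixed cumulants with first letter in $S_1$ vanish.

In view of Theorem \ref{thm:mixed}, it remains to see that the other mixed cumulants then vanish too. We claim that for $D\in M_n(\C)$ and $Y_1,\dotsc,Y_m\in M_n(\mc A)$,
\begin{equation}\label{eq:rotate}
\kappa_\Phi[D,Y_1,\dotsc,Y_m]=\kappa_\Phi[Y_1,\dotsc,Y_m,D].
\end{equation}
We have $\Phi[DY_1\dotsb Y_m]=\Phi[Y_1\dotsb Y_mD]$. Expand the left side by \eqref{eq:first} and the right side by \eqref{eq:last}. Both sums are indexed by subsets $\{v_1<\dotsb<v_p\}\subset[m]$. Since $D$ commutes with $\mc B$, the corresponding terms are
\[
\Phi[g_0]\,\kappa_\Phi[D,Z_1,\dotsc,Z_p]\quad\text{and}\quad\Phi[g_0]\,\kappa_\Phi[Z_1,\dotsc,Z_p,D],
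\]
where $g_l$ are the gaps of $Y_1\dotsb Y_m$ and $Z_l=Y_{v_l}\Phi[g_l]$. By induction on $m$ these agree for $p<m$, and hence also for $p=m$. This proves \eqref{eq:rotate}. For $C=\sum b_{ij}e_{ij}\in S_2$ it gives
\[
\kappa_\Phi[C,Y_1,\dotsc,Y_m]=\sum_{i,j}b_{ij}\,\kappa_\Phi[Y_1,\dotsc,Y_m,e_{ij}].
\]
Repeating this, we write any mixed cumulant as a left $\mc B$-linear combination of mixed cumulants with first letter in $S_1$.
\end{proof}

\section{Quantum invariant families of matrices}\label{sec:qinv}

\begin{definition}[\cite{cs}]
A family of matrices $X_r=(x^{(r)}_{ij})$ over an algebra with a unital functional $\varphi$ is \emph{$O_n^+$-invariant} (resp.\ \emph{$H_n^+$-invariant}) if all the maps
\[
\mathbf i\mapsto\varphi\bigl(x^{(r_1)}_{i_1i_2}\dotsb x^{(r_k)}_{i_{2k-1}i_{2k}}\bigr)
\]
are $u$-invariant for every orthogonal (resp.\ cubic) $n\times n$ matrix $u$. For infinite matrices we drop the subscript $n$ if this holds for all $n$.
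\end{definition}

We begin with two algebraic lemmas. The first moves invariance between moments and cumulants.

\begin{lemma}\label{lem:transfer}
In the setting of Section \ref{sec:rcyclic}, fix a matrix $u$. All moment tensors are $u$-invariant if and only if all cumulant tensors are.
\end{lemma}

\begin{proof}
Suppose that the tensors of both kinds of length less than $k$ are invariant. It suffices to show that each term $V\ne[k]$ of \eqref{eq:first}, with $a_t=x^{(r_t)}_{i_{2t-1}i_{2t}}b_t$, is an invariant function of $\mathbf i$. Indeed, a moment tensor of length $k$ then differs from the corresponding cumulant tensor by an invariant map, and both implications follow by induction.

Insert such a term in the left side of \eqref{eq:inv}. It is linear in each $E[g_l]$, which is either $1$ or a shorter moment tensor in a set of consecutive indices. Summing over those indices replaces $E[g_l]$ by its value $\beta_l\in\mc B$ at $\mathbf j$, and removes the corresponding consecutive entries of $u$. After doing this for every gap, we are left with the left side of \eqref{eq:inv} for a cumulant tensor of length $|V|<k$, with coefficients $b_{v_l}\beta_l$. Its invariance gives the result.
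\end{proof}

For the second lemma, let $T$ be a map from $\N^m$ to a vector space which is invariant under all permutation matrices. Then $T(\mathbf i)$ depends only on $\ker\mathbf i$. Solving a triangular system, we obtain a unique expansion
\begin{equation}\label{eq:expand}
T=\sum_{\pi\in\mc P(m)}c_\pi\delta_\pi .
\end{equation}
For finitely supported $f_t:\N\to\C$, put $T(f_1,\dotsc,f_m)=\sum_{\mathbf i}f_1(i_1)\dotsb f_m(i_m)T(\mathbf i)$.

Fix $\pi\in\mc P(m)$. For a block $V$ of size $d$, choose an enumeration $V=\{v_a:a\in\Z/d\Z\}$ and a primitive $d$-th root of unity $\omega$. Define $f_V(v_a)=\omega^a$, and $f_V=0$ outside $V$. The \emph{test vectors} $f_1,\dotsc,f_m$ of $\pi$ are given by $f_t=f_V$ for $t\in V$.

\begin{lemma}\label{lem:test}
The test vectors of $\pi$ have the following properties.
\begin{enumerate}
\item $T(f_1,\dotsc,f_m)=c_\pi\prod_{V\in\pi}|V|$.
\item Suppose that $T$ is invariant under an $m\times m$ matrix $u$, and that there are elements $z_t$ with $\sum_ju_{ij}f_t(j)=f_t(i)z_t$ for all $i,t\in[m]$. If $c_\pi\ne0$, then $z_1\dotsb z_m=1$.
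\end{enumerate}
\end{lemma}

\begin{proof}
For $\sigma\in\mc P(m)$ we have $\delta_\sigma(f_1,\dotsc,f_m)=\prod_{W\in\sigma}\sum_i\prod_{t\in W}f_t(i)$. The $f_V$ have disjoint supports, so the factor of $W$ vanishes unless $W$ lies in a single block $V$ of $\pi$. In that case it equals $\sum_a\omega^{a|W|}$, which is $|V|$ if $W=V$ and $0$ otherwise. This proves (1). For (2), multiply \eqref{eq:inv} by $f_1(j_1)\dotsb f_m(j_m)$ and sum over $\mathbf j$, to get
\[
T(f_1,\dotsc,f_m)\otimes z_1\dotsb z_m=T(f_1,\dotsc,f_m)\otimes1 .
\]
Now apply (1).
\end{proof}

\subsection{Infinite quantum invariant families}\label{sec:infinite}
For the rest of this section, $(M,\varphi)$ and $X_1,\dotsc,X_s$ are as in Theorem \ref{thm:O}, and the family is $H^+$-invariant. This includes the $O^+$-invariant case.

Permutation matrices are cubic, so $(x^{(r)}_{i+1,j+1})$ has the same joint $*$-distribution as $(x^{(r)}_{ij})$. Since $\varphi$ is faithful and normal, there is a $\varphi$-preserving normal unital $*$-endomorphism $\alpha$ of $M$ with $\alpha(x^{(r)}_{ij})=x^{(r)}_{i+1,j+1}$. Its fixed points form a unital W$^*$-subalgebra $\mc B$.

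\begin{lemma}\label{lem:shift}
The strong limit $E[y]=\lim_N N^{-1}\sum_{m=1}^N\alpha^m(y)$ exists for all $y\in M$. It defines a $\varphi$-preserving conditional expectation onto $\mc B$ which is strongly continuous on bounded sets. The moment and cumulant tensors for $E$ are invariant under all cubic matrices, and under all orthogonal matrices if the family is $O^+$-invariant.
\end{lemma}

\begin{proof}
Let $\Omega\in L^2(M,\varphi)$ be the cyclic and separating vector. By the mean ergodic theorem for the isometry $y\Omega\mapsto\alpha(y)\Omega$, the averages applied to $\Omega$ converge to $Py\Omega$, where $P$ is the projection onto the fixed vectors. The averages are bounded and $M'\Omega$ is dense, so they converge strongly to some $E[y]\in M$. The identity $E[y]\Omega=Py\Omega$ shows that $E[y]\in\mc B$, and gives the continuity. Like the averages, $E$ is unital, positive, $\mc B$-bimodular and $\varphi$-preserving.

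Let $u$ be an $n\times n$ matrix of the class in question. We claim that
\[
\mathbf i\mapsto\varphi\bigl(b_0x^{(r_1)}_{i_1i_2}b_1\dotsb x^{(r_k)}_{i_{2k-1}i_{2k}}b_k\bigr)
\]
is $u$-invariant for all $b_0,\dotsc,b_k\in\alpha^n(M)$. If the $b_t$ are monomials in entries with both indices larger than $n$, this is the invariance of the family under $u\oplus I_N$ for large $N$. Such monomials span a $\sigma$-weakly dense subspace of $\alpha^n(M)$, so the claim follows by linearity and continuity in one $b_t$ at a time.

In particular the claim holds for $b_t\in\mc B$. The functionals $\varphi(b_0\,\cdot\,)$, $b_0\in\mc B$, separate the points of $\mc B$, and $\varphi(b_0y)=\varphi(b_0E[y])$. Hence the moment tensors are $u$-invariant. By Lemma \ref{lem:transfer}, so are the cumulant tensors.
\end{proof}

For $I\subset\N$, let $\mc A_I$ be the algebra generated by $\mc B$ and the $x^{(r)}_{ij}$ with $i,j\in I$.

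\begin{lemma}\label{lem:vanish}
Let $I,J\subset\N$ be finite and disjoint, and let $1\le p<q\le k$. If $a_t\in\mc A_J$ for $p<t\le q$ and $a_t\in\mc A_I$ for all other $t\in[k]$, then $\kappa_E[a_1,\dotsc,a_k]=0$.
\end{lemma}

\begin{proof}
Let $y,y'\in\mc A_I$ and $w\in\mc A_J$. For all large $m$, some finite permutation fixes $I$ pointwise and sends each $j\in J$ to $j+m$. The moment tensors are permutation invariant, so $E[ywy']=E[y\alpha^m(w)y']$. Averaging over $m$ gives
\begin{equation}\label{eq:factor}
E[ywy']=E\bigl[yE[w]y'\bigr].
\end{equation}

Now put $w=a_{p+1}\dotsb a_q$, and consider \eqref{eq:first}. If $V$ avoids $\{p+1,\dotsc,q\}$, then $w$ lies within one gap, where \eqref{eq:factor} lets us replace it by $E[w]$. These terms therefore form the expansion \eqref{eq:first} of
\[
E\bigl[a_1\dotsb a_{p-1}(a_pE[w])a_{q+1}\dotsb a_k\bigr],
\]
which equals $E[a_1\dotsb a_k]$ by \eqref{eq:factor}. So the terms in which $V$ meets $\{p+1,\dotsc,q\}$ sum to zero. Those with $V\ne[k]$ are shorter cumulants of the form in the statement, and vanish by induction on $k$. Hence the term $V=[k]$ vanishes as well.
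\end{proof}

We come to the main step.

\begin{theorem}\label{thm:cyclic}
Let $T$ be a cumulant tensor of length $k$ for $E$, expanded as in \eqref{eq:expand} with $m=2k$. If $c_\pi\ne0$, then $\pi\ge\gamma_k$. In particular, the family is $R$-cyclic with respect to $E$.
\end{theorem}

\begin{proof}
Let $f_1,\dotsc,f_{2k}$ be the test vectors of $\pi$. By Lemma \ref{lem:shift}, $T$ is invariant under all cubic matrices.

\emph{The blocks of $\pi$ have even size.} Given a block $V$, apply Lemma \ref{lem:test}(2) to the diagonal matrix with entries $-1$ on $V$ and $1$ elsewhere. This gives $(-1)^{|V|}=1$.

\emph{The partition $\pi$ is noncrossing.} Let $\Gamma$ be the free product of cyclic groups $\langle z_V\rangle$ of order $|V|$, one for each block $V$. For a block $V=\{v_a:a\in\Z/d\Z\}$, write $z_V=\sum_{a}\omega^aq_a$ for the spectral decomposition in $C^*(\Gamma)$, and put $u_{v_av_b}=q_{b-a}$. Put $u_{ij}=0$ if $i,j$ lie in different blocks. Then $u$ is magic, and
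\[
\sum_bu_{v_av_b}f_V(v_b)=\sum_bq_{b-a}\,\omega^b=f_V(v_a)z_V .
\]
Lemma \ref{lem:test}(2) gives $z_1\dotsb z_{2k}=1$, where $z_t=z_V$ for $t\in V$. Deleting a block $V$ which is an interval removes a factor $z_V^{|V|}=1$ from this word. Do so as long as possible. If any points remained, each maximal run of equal letters would be some $z_V^l$ with $0<l<|V|$. The word would then be nonempty and reduced, hence different from $1$ in $\Gamma$. So no points remain, and $\pi$ is noncrossing.

\emph{No nonempty interval $J\subset\{2,\dotsc,2k\}$ which starts at an odd point, or ends at an even point, is a union of blocks.} Such a union would have even size, so $J=\{2p+1,\dotsc,2q\}$ with $1\le p<q\le k$. By multilinearity,
\[
T(f_1,\dotsc,f_{2k})=\kappa_E[a_1,\dotsc,a_k],\qquad a_t=\sum_{i,j}f_{2t-1}(i)f_{2t}(j)\,x^{(r_t)}_{ij}b_t .
\]
Each $f_V$ is supported on $V$, so Lemma \ref{lem:vanish} applies with $I=[2k]\setminus J$, and this cumulant is zero. This contradicts Lemma \ref{lem:test}(1).

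To conclude, let $1\le t<k$ and let $V$ be the block of $2t+1$. Since $[\min V,\max V]$ is a union of blocks, $\min V\ne2t+1$. Let $v$ be the predecessor of $2t+1$ in $V$. Then $\{v+1,\dotsc,2t\}$ is a union of blocks, so it is empty and $v=2t$. Similarly, if $V$ is the block of $1$, then $\{\max V+1,\dotsc,2k\}$ is a union of blocks, so it is empty and $2k\in V$. Thus $\pi\ge\gamma_k$.
\end{proof}

\section{The free orthogonal case}\label{sec:O}

We start with the algebraic implication.

\begin{proposition}\label{prop:O}
If a family of $n\times n$ matrices is uniformly $R$-cyclic with respect to a $\varphi$-preserving conditional expectation, then it is $O_n^+$-invariant.
\end{proposition}

\begin{proof}
For orthogonal $u$, the relation $\sum_iu_{ij}u_{il}=\delta_{jl}$ gives
\[
\sum_{\mathbf i}\delta_{\gamma_k}(\mathbf i)\,u_{i_1j_1}\dotsb u_{i_{2k}j_{2k}}
=\sum_iu_{ij_1}\,\delta_{j_2j_3}\dotsb\delta_{j_{2k-2}j_{2k-1}}\,u_{ij_{2k}}=\delta_{\gamma_k}(\mathbf j).
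\]
So the cumulant tensors are $u$-invariant. By Lemma \ref{lem:transfer}, so are the moment tensors. Take all $b_t=1$ and apply $\varphi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:O}]
An infinite family is uniformly $R$-cyclic exactly when its $n\times n$ corners are, for every $n$. So Theorem \ref{thm:free} gives (2)$\Leftrightarrow$(3), with the same $E$, and Proposition \ref{prop:O} gives (2)$\Rightarrow$(1).

Assume (1), and take $E$ from Lemma \ref{lem:shift}. Let $T$ be a cumulant tensor of length $k$, and suppose that $c_\pi\ne0$ in \eqref{eq:expand}. By Theorem \ref{thm:cyclic}, $\pi\ge\gamma_k$. If $\pi\ne\gamma_k$, then $\pi$ has a block $V$ of size $d\ge3$. Since $\sum_if_V(i)^2=\sum_a\omega^{2a}=0$, the real and imaginary parts of $f_V$ are orthogonal and of equal length. Hence, for any $\lambda\in\C$ with $|\lambda|=1$, a rotation of the plane they span multiplies $f_V$ by $\lambda$. Extended by the identity, it is a real orthogonal $2k\times2k$ matrix which fixes $f_W$ for all other blocks $W$. Lemma \ref{lem:test}(2) now gives $\lambda^d=1$ for every such $\lambda$, which is absurd.

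Thus $T=c_{\gamma_k}\delta_{\gamma_k}$ and $c_{\gamma_k}=T(1,\dotsc,1)$, which proves (2).
\end{proof}

\section{The free hyperoctahedral case}\label{sec:H}

For a cumulant tensor $T$ of length $k$, put
\[
\theta_T(i_1,\dotsc,i_k)=T(i_k,i_1,i_1,i_2,i_2,\dotsc,i_{k-1},i_{k-1},i_k).
\]

\begin{definition}[\cite{cs}]
The maps $\theta_T$ make up the \emph{determining series} of an $R$-cyclic family. It is \emph{invariant under quantum permutations} if every $\theta_T$ is invariant under all magic matrices.
\end{definition}

\begin{lemma}\label{lem:H}
A cumulant tensor $T$ of an $R$-cyclic family is invariant under all cubic $n\times n$ matrices if and only if $\theta_T$ is invariant under all magic $n\times n$ matrices.
\end{lemma}

\begin{proof}
Let $u$ be cubic. Then $u_{ij}=u_{ij}\sum_lu_{il}^2=u_{ij}^3$, so $p_{ij}=u_{ij}^2$ defines a magic matrix. Moreover,
\[
u_{ij}u_{il}=\delta_{jl}\,p_{ij},\qquad p_{il}u_{al}=\delta_{ia}\,u_{al}.
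\]
By $R$-cyclicity and the first relation, both sides of \eqref{eq:inv} vanish unless $\mathbf j$ has the form $(l_0,l_1,l_1,\dotsc,l_{k-1},l_{k-1},l_k)$. In that case \eqref{eq:inv} reads
\begin{equation}\label{eq:cubic}
\sum_{\mathbf i\in[n]^k}\theta_T(\mathbf i)\otimes u_{i_kl_0}\,p_{i_1l_1}\dotsb p_{i_{k-1}l_{k-1}}\,u_{i_kl_k}=\delta_{l_0l_k}\,\theta_T(l_1,\dotsc,l_k)\otimes1 .
\end{equation}
On the other hand, $p$-invariance of $\theta_T$ means that
\begin{equation}\label{eq:magic}
\sum_{\mathbf i\in[n]^k}\theta_T(\mathbf i)\otimes p_{i_1l_1}\dotsb p_{i_kl_k}=\theta_T(l_1,\dotsc,l_k)\otimes1 .
\end{equation}
If $u$ is magic, then $u=p$, and summing \eqref{eq:cubic} over $l_0$ gives \eqref{eq:magic}. Conversely, for any cubic $u$, multiply \eqref{eq:magic} by $u_{al_0}$ on the left and by $u_{al_k}$ on the right. Summing over $a$ gives \eqref{eq:cubic}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:H}]
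Assume (1), and take $E$ from Lemma \ref{lem:shift}. The family is $R$-cyclic by Theorem \ref{thm:cyclic}, and its determining series is invariant by Lemmas \ref{lem:shift} and \ref{lem:H}. Conversely, if (2) holds, then Lemmas \ref{lem:H} and \ref{lem:transfer} show that the moment tensors are invariant under all cubic matrices. Taking all $b_t=1$ and applying $\varphi$ gives (1).
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

The proof of (1)$\Rightarrow$(2) in Theorem \ref{thm:O} uses only two kinds of symmetries: real orthogonal matrices, and the magic matrices from the proof of Theorem \ref{thm:cyclic} together with their direct sums with identity matrices. Hence, under the hypotheses of Theorem \ref{thm:O}, invariance under these matrices in all sizes already implies conditions (1)--(3).

The last step in the proof of Theorem \ref{thm:cyclic} needs the blocks to have even size. This came from sign changes, which are not available for the quantum permutation groups or the free bistochastic groups. We do not address the classification of the families invariant under those quantum groups, which was left open in \cite{cs}. Nor do we revisit the separate result on free infinite divisibility, \cite[Theorem 2]{cs}.

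\end{document}
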